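\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{ass}{\bf Assumption}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newcommand{\proofnow}{\noindent{\bf Proof: }}
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{A Short Stability Proof for Adaptive Event-triggered Control
with Sampled Output and Controller Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zuo and Zhu proposed an adaptive output feedback controller in which the
transmitted output and all controller dynamics are sampled by two
asynchronous event detectors. Their main theorem says that every
sufficiently large sublevel set of a Lyapunov function can be made
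positively invariant, with bounded signals, an ultimately bounded output and
no Zeno behavior. This paper gives a short, self-contained proof for the same
controller, triggering laws and sublevel sets. The gains are chosen for the
loop without sampling, and one Lipschitz estimate then accounts for all
sampling errors. As in the original proof, the thresholds are taken
sufficiently small for the given level. An example shows that they cannot in
general be fixed before the level. For globally Lipschitz nonlinearities, a
suitable choice of parameters and of the initial controller state also gives
any prescribed ultimate output bound on any bounded set of initial plant
states.
\end{abstract}
\begin{IEEEkeywords}
Event-triggered control; Adaptive output feedback; Dynamic filtering;
Emulation.
\end{IEEEkeywords}

\section{Introduction}
When a plant and its controller share a network, each transmission has a
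cost. Event-triggered control lowers this cost by sending a signal only when
it has moved far enough from the value last sent. The analysis must then show
that the resulting errors do not destroy stability and that the events do not
accumulate.

A basic scheme for state feedback is given in \cite{tabuada}. Adaptive
designs with a triggered input are studied in \cite{xing}, and the parameter
estimator is triggered as well in \cite{huang}. In \cite{zhang}, dynamic
filtering is used to carry out backstepping with an intermittent output. Zuo
and Zhu \cite{zuo} place the observer, adaptive law and filter at the
controller side and drive all three by sampled values. Their stability result
is \cite[Theorem 3.1]{zuo}, and the original proof is the only one known to
us. It carries each sampling error through each backstepping step. This
requires term-by-term estimates for the observer and the adaptive law, two
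recursive families of bounds on the errors in the virtual inputs, a separate
Lyapunov function for the observer state, and a case analysis of the two
event sequences.

This paper proves the theorem without those estimates. Its main points are
the following. (1) In the error coordinates, the sublevel set does not depend
on the gains, and the term that each filter gain must dominate involves only
earlier gains. The gains are therefore chosen in order, with no reference to
sampling. (2) The error coordinates determine the whole closed-loop state.
Hence one ball contains that state, one Lipschitz estimate covers all sampling
errors, and one speed bound excludes Zeno behavior. (3) An example shows that
the dependence of the thresholds on the level, which in \cite{zuo} appears in
the proof but not in the statement, cannot be removed.

The controller, the error coordinates and the Lyapunov function are those of
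\cite{zuo}, and the tools are classical. Choosing filter gains on a compact
sublevel set comes from dynamic surface control \cite{swaroop,wang}. Treating
sampling as a perturbation of a continuous design is the emulation approach
\cite{tabuada,abdelrahim}; quantized-state control \cite{kofman} applies this
idea to the internal states of a controller. Bounding an inter-event time by
a threshold divided by a speed is also standard, see e.g.\ \cite{mazo}. Our
contribution is the reduction of the theorem to these tools.

Section \ref{sec:PF} states the problem. Section \ref{sec:MR} recalls the
controller and proves the theorem. Section \ref{sec:ex} contains the example,
which the proof does not use, and Section \ref{sec:con} concludes.

\section{Notations and Problem Formulation}\label{sec:PF}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and
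$(v_1,\dots,v_m)$ for a stacked column vector. A dot denotes the right
derivative in time.

\subsection{Problem Formulation}
For $n\ge2$, the plant is
\begin{equation}\label{plant}
\begin{aligned}
\dot x_i&=x_{i+1}+\theta\psi_i(y),\quad i=1,\dots,n-1,\\
\dot x_n&=u+\theta\psi_n(y),\qquad y=x_1.
\end{aligned}
\end{equation}
The constant $\theta$ is unknown. A bound $|\theta|\le\bar\theta$ and the
function $\psi=(\psi_1,\dots,\psi_n)$ are known.

\begin{ass}\label{ass}
The function $\psi$ is differentiable, and $\psi'$ is bounded on bounded
intervals.
\end{ass}

Every continuously differentiable $\psi$ qualifies. The assumption covers
\cite[Assumption 2.1]{zuo}, whose Lipschitz and derivative bounds are used
there over the whole range of the output.

The controller state is $w=(\xi,\zeta,\hat\theta,\alpha_f)$, where
$\xi,\zeta\in\mathbb R^n$, $\hat\theta\in\mathbb R$ and
$\alpha_f=(\alpha_{2f},\dots,\alpha_{nf})$. Put $X=(x,w)$ and $s=(y,w)$. The
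detector ED1 at the plant side transmits $y$ at times $\bar t_\ell$, and the
controller holds $\bar y(t)=y(\bar t_\ell)$ on
$[\bar t_\ell,\bar t_{\ell+1})$. The detector ED2 at the controller side takes
the samples $s_j=(\bar y(t_j),w(t_j))$ at times $t_j$. Both start at
$\bar t_0=t_0=0$. The controller has the form
\begin{equation}\label{G}
(u,\dot w)=G(s_j),\qquad t\in[t_j,t_{j+1}),
\end{equation}
with $G$ specified in Section \ref{sec:MR}.

Replacing $s_j$ by $s$ in \eqref{G} gives the \emph{unsampled loop}. For a
function $f$ of $X$, we write $\D f$ for its derivative along the vector field
of the unsampled loop, and $\dot f$ for its derivative along the actual loop.
For a function of $s$, the symbol $[f]_j$ means $f(s_j)$.

The objective, as in \cite{zuo}, is semiglobal boundedness of all signals and
practical stabilization of the output, meaning
$\limsup_{t\to\infty}|y(t)|\le\epsilon$ for some $\epsilon>0$.

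\section{Main Results}\label{sec:MR}
The triggering laws use six positive thresholds
$\gamma_y,\gamma_{\bar y},\gamma_\xi,\gamma_\zeta,\gamma_h,\gamma_f$, always
with $\gamma_{\bar y}>\gamma_y$. Let $\gamma_\Sigma$ be their sum and
$\gamma_{\min}$ their minimum. With $\Delta_jv=v(t)-v(t_j)$, the laws are
\begin{align}
\bar t_{\ell+1}=\inf\{&t>\bar t_\ell:|y(t)-y(\bar t_\ell)|\ge\gamma_y\},
\label{ED1}\\
t_{j+1}=\inf\{&t>t_j:|\Delta_j\bar y|\ge\gamma_{\bar y}
\text{ or }\|\Delta_j\xi\|\ge\gamma_\xi\notag\\
&\text{or }\|\Delta_j\zeta\|\ge\gamma_\zeta
\text{ or }|\Delta_j\hat\theta|\ge\gamma_h\notag\\
&\text{or }\|\Delta_j\alpha_f\|\ge\gamma_f\}.\label{ED2}
\end{align}
Between events, each error is below its threshold. Since
$y-\bar y(t_j)=(y-\bar y)+\Delta_j\bar y$, the triangle inequality gives
\begin{equation}\label{err}
\|s(t)-s_j\|\le\gamma_\Sigma,\qquad t\in[t_j,t_{j+1}).
\end{equation}

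\subsection{State Observer}
Write \eqref{plant} as $\dot x=Ax+\theta\psi(y)+bu$, where $A$ is the upper
shift matrix and $b=(0,\dots,0,1)$. Fix $k\in\mathbb R^n$ such that
$A_c=A-k\,[1\ 0\ \cdots\ 0]$ is Hurwitz, and let $P=P^\top>0$ solve
$PA_c+A_c^\top P=-I$. The observer, a sampled version of the filters in
\cite{krstic}, is
\begin{equation}\label{obs}
\dot\xi=[A_c\xi+ky]_j+bu,\qquad \dot\zeta=[A_c\zeta+\psi(y)]_j.
\end{equation}
Let $\varepsilon=x-\xi-\theta\zeta$. Since $Ax=A_cx+ky$,
\begin{equation}\label{Dobs}
\D\varepsilon=A_c\varepsilon,\qquad \D\zeta=A_c\zeta+\psi(y).
\end{equation}

\subsection{Adaptive Law and Dynamic Filter}
Given positive gains $c_1,\dots,c_n$, $\rho_2,\dots,\rho_n$ and $\delta$,
define the following functions of $s$, where $i=2,\dots,n$:
\begin{equation}\label{virt}
\begin{gathered}
z_1=y,\quad \varpi=\psi_1(y)+\zeta_2,\quad
\alpha_1=-c_1y-\hat\theta\varpi,\\
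z_i=\xi_i-\alpha_{if},\qquad \upsilon_i=\alpha_{if}-\alpha_{i-1},\\
\alpha_i=-c_iz_i-k_i(y-\xi_1)-\rho_i\upsilon_i.
\end{gathered}
\end{equation}
At the true output, $\alpha_i$ and $\upsilon_i$ are the companion variables
$\hat\alpha_i$ and $\hat\upsilon_i$ of \cite{zuo}. The adaptive law and the
filter are
\begin{equation}\label{filt}
\dot{\hat\theta}=[y\varpi-\delta\hat\theta]_j,\qquad
\dot\alpha_{if}=-\rho_i[\upsilon_i]_j.
\end{equation}

\subsection{Controller Design and Stability Analysis}
The control input is
\begin{equation}\label{u}
u=[\alpha_n]_j.
\end{equation}
Equations \eqref{obs}, \eqref{filt} and \eqref{u} define $G$. It is a
polynomial in $s$ and $\psi(y)$, so it is Lipschitz on every ball.

Put $\tilde\theta=\theta-\hat\theta$, $z=(z_1,\dots,z_n)$,
$\upsilon=(\upsilon_2,\dots,\upsilon_n)$ and
$\eta=(z,\upsilon,\tilde\theta,\varepsilon,\zeta)$. Substituting
$x_2=\xi_2+\theta\zeta_2+\varepsilon_2$ and
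$\xi_{i+1}=z_{i+1}+\upsilon_{i+1}+\alpha_i$ into the unsampled loop gives, for
$i=2,\dots,n$,
\begin{equation}\label{Derr}
\begin{aligned}
\D z_1&=-c_1z_1+z_2+\upsilon_2+\varepsilon_2+\tilde\theta\varpi,\\
\D z_i&=-c_iz_i+z_{i+1}+\upsilon_{i+1},\\
\D\upsilon_i&=-\rho_i\upsilon_i-\D\alpha_{i-1},\\
\D\tilde\theta&=-z_1\varpi+\delta\hat\theta,
\end{aligned}
\end{equation}
where $z_{n+1}=\upsilon_{n+1}=0$.

\begin{lemma}\label{lem}
Under Assumption \ref{ass}, for fixed gains, $X$ is a continuous function of
$(\eta,\theta)$. As a function of $(\eta,\theta)$, each $\D\alpha_i$ is
bounded on bounded sets and does not depend on any $\rho_m$ with $m>i$.
\end{lemma}
\proofnow
We have $y=z_1$, $\hat\theta=\theta-\tilde\theta$ and
$y-\xi_1=\theta\zeta_1+\varepsilon_1$. So $\xi_1$ and, by \eqref{virt}, all
$\alpha_i$ are continuous functions of $(\eta,\theta)$. Then so are
$\alpha_{if}=\upsilon_i+\alpha_{i-1}$, $\xi_i=z_i+\alpha_{if}$ and
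$x=\xi+\theta\zeta+\varepsilon$.

By \eqref{Dobs} and \eqref{Derr}, the derivatives $\D z$, $\D\tilde\theta$,
$\D\varepsilon$, $\D\zeta$ are continuous in $(\eta,\theta)$ and contain no
filter gain. The chain rule and Assumption \ref{ass} give the second claim for
$i=1$. For $i\ge2$ it follows by induction from
\[
\D\alpha_i=-c_i\D z_i-k_i\D(\theta\zeta_1+\varepsilon_1)
+\rho_i^2\upsilon_i+\rho_i\D\alpha_{i-1}.
\]
\eproof

The Lyapunov function of \cite{zuo} and its sublevel sets are
\begin{gather*}
V=\tfrac12\big(\|z\|^2+\|\upsilon\|^2+\tilde\theta^2\big)
+\varepsilon^\top P\varepsilon+\zeta^\top P\zeta,\\
\Omega_\eta(q)=\{\eta\in\mathbb R^{4n}:V(\eta)\le q\}.
\end{gather*}
The set $\Omega_\eta(q)$ is compact and does not depend on the gains $c_i$,
$\rho_i$, $\delta$.

\begin{theorem}\label{thm}
Consider the plant \eqref{plant} under Assumption \ref{ass}, with the
controller \eqref{obs}, \eqref{filt}, \eqref{u} and the triggering laws
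\eqref{ED1}, \eqref{ED2}. Set
\[
\delta=\frac1{2\|P\|},\qquad
\underline q=\frac{\bar\theta^2}2+8\|P\|^3\|\psi(0)\|^2.
\]
Given $q>p>\underline q$, let $L$ bound $\|\psi'(y)\|$ for $|y|\le\sqrt{2q}$,
and take any
\begin{equation}\label{c}
c_i\ge(3+\delta)/2+4\|P\|^2L^2,\qquad i=1,\dots,n.
\end{equation}
Then there are $\rho_2,\dots,\rho_n>0$ and $\gamma^*>0$ such that the
following hold whenever $\gamma_\Sigma\le\gamma^*$, $|\theta|\le\bar\theta$
and $\eta(0)\in\Omega_\eta(q)$.
\begin{enumerate}
\item The solution exists for all $t\ge0$, $\eta(t)$ stays in
$\Omega_\eta(q)$, and all closed-loop signals are bounded.
\item $\limsup_{t\to\infty}V\le p$, and hence
$\limsup_{t\to\infty}|y|\le\sqrt{2p}$.
\item The inter-event times of each detector have a positive lower bound, so
there is no Zeno behavior.
\end{enumerate}
\end{theorem}
\proofnow
Put $a=\delta(p-\underline q)/n$. In Steps 1 and 2, $(\eta,\theta)$ ranges
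over the compact set $K=\Omega_\eta(q)\times[-\bar\theta,\bar\theta]$.

\textbf{\emph{Step 1 (gains)}}: Let $h_i=z_{i-1}-\D\alpha_{i-1}$. By
\eqref{Dobs} and \eqref{Derr}, the terms $z_1\tilde\theta\varpi$ cancel and
\begin{align}
\D V={}&-\sum_{i=1}^nc_iz_i^2+\sum_{i=1}^{n-1}z_iz_{i+1}
+z_1\varepsilon_2-\|\varepsilon\|^2-\|\zeta\|^2\notag\\
&+2\zeta^\top P\psi(y)+\delta\tilde\theta\hat\theta
+\sum_{i=2}^n(h_i\upsilon_i-\rho_i\upsilon_i^2).\label{DV}
\end{align}
Young's inequality gives
\begin{gather*}
\textstyle\sum_{i<n}z_iz_{i+1}+z_1\varepsilon_2
\le\tfrac32\|z\|^2+\tfrac12\|\varepsilon\|^2,\\
2\zeta^\top P\psi(y)\le\tfrac12\|\zeta\|^2
+4\|P\|^2\big(\|\psi(0)\|^2+L^2z_1^2\big),\\
\tilde\theta\hat\theta=\tilde\theta\theta-\tilde\theta^2
\le\tfrac12(\bar\theta^2-\tilde\theta^2).
\end{gather*}
Using \eqref{c} and $\frac12\|v\|^2\ge\delta v^\top Pv$, we obtain
\[
\D V\le-\delta(V-\underline q)
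+\sum_{i=2}^n\big(h_i\upsilon_i-(\rho_i-\delta/2)\upsilon_i^2\big).
\]
By Lemma \ref{lem}, $M_i=\sup_K|h_i|$ is finite and does not depend on
$\rho_i,\dots,\rho_n$. We may therefore set
\[
\rho_i=\delta/2+M_i^2/(4a)
\]
for $i=2,\dots,n$ in turn. Each summand is then at most
$M_i|\upsilon_i|-M_i^2\upsilon_i^2/(4a)\le a$. Since
$na=\delta(p-\underline q)$,
\begin{equation}\label{nom}
\D V\le-\delta(V-p)-a\quad\text{on }K.
\end{equation}

\textbf{\emph{Step 2 (thresholds)}}: The gains are now fixed. By Lemma
\ref{lem}, $\|X\|\le R$ on $K$ for some $R$. The gradient of $V$ with respect
to $X$ is a polynomial in $X,\theta,\psi_1(y),\psi_1'(y)$, so its norm on $K$
is at most some $B>0$. Let $H>0$ be a Lipschitz constant of $G$ on the ball
$\|s\|\le R+1$, and put
\[
\gamma^*=\min\{1,\ a/(BH)\}.
\]
The actual and unsampled velocities of $X$ differ only in the components
$(x_n,w)$, and there by $G(s_j)-G(s)$. By \eqref{err},
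$|\dot V-\D V|\le BH\gamma_\Sigma\le a$. With \eqref{nom}, this gives
\begin{equation}\label{key}
\dot V\le-\delta(V-p)\quad\text{whenever }V\le q.
\end{equation}

\textbf{\emph{Step 3 (solutions)}}: Between events, $X$ solves a locally
Lipschitz differential equation. At an event, $X$ does not jump, and after the
updates all six errors are strictly below their thresholds. So the solution
can be built event by event on a maximal interval $[0,T)$, and $T<\infty$ only
if $X$ is unbounded or events accumulate at $T$.

On $[0,T)$, $V$ is continuous, and by \eqref{key} its right derivative is
negative whenever $V=q$. Hence $V\le q$ throughout. It follows that
$\|X\|\le R$ and $\|s_j\|\le R+1$, so all signals are bounded and
$\|\dot X\|\le M$ for some $M>0$.

Put $\tau=\gamma_{\min}/M$. In time less than $\tau$, both $y$ and $w$ move by
less than $\gamma_{\min}$. Thus events of ED1 are at least $\tau$ apart. If
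$0<t-t_j<\tau$, then $(t_j,t]$ contains at most one of them, so
$|\Delta_j\bar y|\le\gamma_y<\gamma_{\bar y}$ and no condition in \eqref{ED2}
holds. Thus events of ED2 are also at least $\tau$ apart. Therefore
$T=\infty$, which proves 1) and 3). Finally, integrating \eqref{key} gives
$V(t)\le p+e^{-\delta t}(q-p)$, and 2) follows since $y^2\le2V$.
\eproof

\begin{remark}
Taking $p=(q+\underline q)/2$ gives \cite[Theorem 3.1]{zuo}, with small
thresholds as in \cite[Remark 3.3]{zuo}. The parameter vector $\beta$ there
also lists constants $\phi_i$ and $\sigma$. They enter neither the closed loop
nor $V$, and are not needed here.
\end{remark}

In the original coordinates, the set $\{V\le q\}$ depends on the gains. The
next corollary shows that it can nevertheless cover any bounded set of initial
plant states, while the ultimate output bound is made arbitrarily small.

\begin{corollary}
Suppose in addition that $\psi'$ is bounded on $\mathbb R$, and let
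$R_0,\epsilon>0$. There are gains, thresholds, a level $q$, and a choice of
$w(0)$ depending only on $y(0)$, such that 1), 3) and
$\limsup_{t\to\infty}|y|\le\epsilon$ hold for all $\|x(0)\|\le R_0$ and
$|\theta|\le\bar\theta$.
\end{corollary}
\proofnow
Take $L=\sup\|\psi'\|$ and $p=\underline q+1$. Sampling does not enter the
equation for $x_1$, so $\dot y=\D z_1$. By \eqref{Derr},
$|\dot y+c_1y|\le N$ on $\Omega_\eta(p+1)$, with $N$ independent of the gains
and of $\theta$. Fix the $c_i$ satisfying \eqref{c} and $c_1\ge N/\epsilon$.

Start from $\xi=\zeta=0$, $\hat\theta=0$, and $\alpha_{if}=\alpha_{i-1}$ for
$i=2,\dots,n$ in turn. Then $\upsilon(0)=0$, so by \eqref{virt} the vector
$\eta(0)$ does not depend on the filter gains. Choose $q>p$ with $V(0)\le q$
for all admissible $x(0)$ and $\theta$, and apply Theorem \ref{thm}.
Eventually $V\le p+1$, and so
$\limsup_{t\to\infty}|y|\le N/c_1\le\epsilon$.
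\eproof

\section{Example}\label{sec:ex}
The statement of \cite[Theorem 3.1]{zuo} does not say when the thresholds are
chosen. Its proof chooses them after $q$, as Theorem \ref{thm} does. The
following analytic example shows that the statement would be false with the
opposite order.

\begin{proposition}
Let $n=2$, $\psi(y)=(y,0)$ and $\theta=0$. Fix any $k$ making $A_c$ Hurwitz
and any thresholds. For every sufficiently large $q$, no positive gains
$c_1,c_2,\rho_2,\delta$ make $\Omega_\eta(q)$ positively invariant.
\end{proposition}
\proofnow
Suppose that $\Omega_\eta(q)$ is invariant. We test two initial states with
$V=q$ and $x=\xi=(0,\alpha_{2f})$, so that $z=\varepsilon=0$. All implied
constants below are independent of $q$ and of the gains.

First take $\hat\theta=r$, $\zeta=(-r,-r)$ and $\alpha_{2f}=1+r^2$. Then
$\upsilon_2=1$, and $V=q$ determines an $r>0$ of order $\sqrt q$. At $t=0$ the
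samples are exact, and
\[
-\D\alpha_1=(c_1+r)(1+r^2)+(\delta+k_2)r^2.
\]
Since $k_2>0$, \eqref{DV} gives $\dot V(0)\ge r^3-2r^2-\rho_2$. Invariance
forces $\rho_2\ge r^3-2r^2$, so $1/\rho_2=O(q^{-3/2})$.

Next let $m=\gamma_{\min}/4$. Take $\hat\theta=0$, $\alpha_{2f}=m$ and
$\zeta=\zeta^0$ with $(\zeta^0)^\top P\zeta^0=q-m^2/2$. Until the first event,
$\hat\theta=0$ and
\begin{gather*}
x_2=\xi_2=\alpha_{2f}=m(1-\rho_2t),\qquad \xi_1=mt,\\
y=mt(1-\rho_2t/2),\qquad \zeta=\zeta^0+tA_c\zeta^0.
\end{gather*}
On $[0,3/\rho_2]$, the variables $\xi_2$ and $\alpha_{2f}$ move by at most
$3m$, while $y$, $\xi_1$ and $\zeta$ move by $O(1/q)$. So for large $q$ no
event occurs in $(0,3/\rho_2]$. At $t=3/\rho_2$ we have $y<0$, hence
$\upsilon_2=-2m+c_1y\le-2m$. The Lyapunov equation gives
$\zeta^\top P\zeta\ge(\zeta^0)^\top P\zeta^0-t\|\zeta^0\|^2$. Therefore
\[
V(3/\rho_2)\ge q+\tfrac32m^2-O(q^{-1/2})>q
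\]
for large $q$, a contradiction.
\eproof

\section{Conclusion}\label{sec:con}
We have given a short proof of the stability theorem of \cite{zuo}. A Lyapunov
computation for the unsampled loop fixes the gains, a Lipschitz estimate fixes
the thresholds, and a speed bound separates the events. In general the
thresholds must depend on the level $q$. The value of $\gamma^*$ obtained here
is not optimized, and it would be useful to know how fast the largest
admissible thresholds decrease as $q$ grows.

\end{document}
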